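\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,mathtools}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\Var}{Var}
\DeclarePairedDelimiter{\norm}{\|}{\|}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}

\begin{document}

\title{On how much more data can hurt\\ misspecified convex-constrained least squares}
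\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the projection of a Gaussian vector in $\R^n$ onto a closed convex set that need not contain its mean. Fang and Guntuboyina found the low noise limits of the misspecified risk $M$ and the excess risk $E$ for polyhedral sets. We determine what these risks can do at positive noise levels. An explicit two-point inequality characterizes all pointwise limits of the pair of curves $(M/n,E/n)$. The excess risk never decreases with the noise, but the misspecified risk can rise and fall any number of times. For fixed noise levels $\sigma<\tau$, the supremum of $M(\sigma)/M(\tau)$ is asymptotic to $\frac{\tau-\sigma}{\tau+\sigma}\frac{n}{2\log n}$ as $n\to\infty$. For polyhedra with $p$ generators, as in nonnegative least squares and the constrained LASSO, $M(\sigma)$ is at most a constant times $\log(ep)\max\{M(\tau),\tau^2\}$, and the logarithm is necessary. This bound rests on a comparison of degrees of freedom with variance that holds for every design and every mean.
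\end{abstract}

\section{Introduction}

Suppose that we observe
\[
Y=\theta^*+\sigma Z,\qquad Z\sim N(0,I_n),
\]
and fit a nonempty closed convex set $\C\subseteq\R^n$ by least squares. The fit is the Euclidean projection $\Pi_\C(Y)$. Nonnegative least squares, the constrained LASSO and isotonic regression all have this form with $\C$ polyhedral. The model is \emph{well-specified} if $\theta^*\in\C$ and \emph{misspecified} otherwise. In either case the estimator targets $\theta_0\coloneqq\Pi_\C(\theta^*)$. Following Fang and Guntuboyina \cite{FG}, we consider the \emph{misspecified risk} and the \emph{excess risk},
\begin{align*}
M(\sigma)&\coloneqq\E\norm{\Pi_\C(\theta^*+\sigma Z)-\theta_0}^2,\\
E(\sigma)&\coloneqq\E\norm{\Pi_\C(\theta^*+\sigma Z)-\theta^*}^2-\norm{\theta_0-\theta^*}^2 .
\end{align*}
We write $R(\sigma)\coloneqq\E\norm{\Pi_\C(\theta_0+\sigma Z)-\theta_0}^2$ for the risk in the well-specified problem with the same target. When $Y$ is an average of $N$ observations, $\sigma^2$ is proportional to $1/N$, so these functions are the learning curves of the estimator.

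Let $T$ be the tangent cone of $\C$ at $\theta_0$, and let $\delta(T)=\E\norm{\Pi_T(Z)}^2$ be its statistical dimension. Oymak and Hassibi \cite{OH} proved that $R(\sigma)/\sigma^2\to\delta(T)$ as $\sigma\downarrow0$. Bellec \cite{Bel18} proved that $M(\sigma)\le E(\sigma)\le\sigma^2\delta(T)$ for all $\sigma$. For polyhedral $\C$, the main theorem of \cite{FG} is
\begin{equation}\label{eq:FG}
\lim_{\sigma\downarrow0}\frac{M(\sigma)}{\sigma^2}
=\lim_{\sigma\downarrow0}\frac{E(\sigma)}{\sigma^2}
=\delta\big(T\cap(\theta^*-\theta_0)^\perp\big)\le\delta(T).
\end{equation}
At low noise, then, the two risks agree and misspecification can only help. The same paper finds the high noise limit under a boundedness condition. It explores intermediate noise levels by simulation, and it leaves open the size and location of the maxima of $M(\sigma)/\sigma^2$ and $E(\sigma)/\sigma^2$ \cite[Section 5.3]{FG}.

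We ask how much of the regularity in \eqref{eq:FG} survives at positive noise levels. Our first result, Theorem~\ref{thm:curves}, describes exactly the closure of the set of all pairs $(M/n,E/n)$, and shows that polytopes already generate this closure. For example, $E$ can be asymptotically the risk curve of a linear subspace while $M$ oscillates in a prescribed way. In particular, more data can move the estimator farther from its target in mean square. This never happens in a well-specified model.

We then find how large this effect can be. Theorem~\ref{thm:dimension} states that for fixed $0<\sigma<\tau$,
\begin{equation}\label{eq:intro_n}
\sup_{\C\subseteq\R^n,\ \theta^*\in\R^n}\frac{M(\sigma)}{M(\tau)}
=(1+o(1))\,\frac{\tau-\sigma}{\tau+\sigma}\cdot\frac{n}{2\log n}
\qquad\text{as }n\to\infty .
\end{equation}
The extremal sets have small risks. Among problems with $M(\tau)=O(\tau^2)$, the largest possible order of $M(\sigma)$ is $\sigma^2\sqrt n$, and it is reached by a polytope with fewer than $2n$ facets (Proposition~\ref{prop:facets}).

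Having few generators, unlike having few facets, changes the answer. Theorem~\ref{thm:generators} shows that for a polyhedron with $p$ generators, $\sigma\le\tau$ and $1\le r\le p$,
\begin{equation}\label{eq:intro_p}
M(\tau)\le r\tau^2\quad\Longrightarrow\quad M(\sigma)\le48\,\sigma\tau\,r\log(ep/r).
\end{equation}
For fixed $\tau/\sigma>1$, this is sharp up to constants for all $r$ and $p$. The same order is sharp when the hypothesis concerns $R(\sigma)$ instead of $M(\tau)$, so the inequality in \eqref{eq:FG} can be reversed at positive noise levels. The main step is Proposition~\ref{prop:df}, which bounds degrees of freedom by variance with no assumption on the design or the mean.

Non-monotone learning curves are known in other settings; see the survey \cite{LV}, the linear regression example of \cite{Nak}, and the designed multiple descent curves of \cite{CMBK}. In the present model, Al-Ghattas \cite{AG} showed that tightening a correct constraint can increase the risk at a fixed noise level. Here the set stays fixed and only the Gaussian noise level changes. We know of no earlier example of a descent of $M$ in this model, and of no earlier sharp bounds on one. Degrees of freedom of polyhedral projections were computed in \cite{MW,TT}. The closest result to Proposition~\ref{prop:df} that we know is due to Bellec \cite{Bel25}, who links the error of the LASSO to the size of its active set for random designs in the proportional regime.

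Section~\ref{sec:background} collects basic inequalities. Section~\ref{sec:curves} characterizes the risk curves, Section~\ref{sec:descent} bounds their descents, and Section~\ref{sec:examples} gives the examples with few generators and few facets. The proof of \eqref{eq:intro_n} and the proofs of three lemmas are in the appendix.

\section{Background and Notation}\label{sec:background}

Unless stated otherwise, we translate so that $\theta_0=0$, and we write $v$ for $\theta^*$. Thus $0\in\C$ and $\inner{v,c}\le0$ for all $c\in\C$. Conversely, these two conditions imply $\Pi_\C(v)=0$. Put
\[
U_\sigma\coloneqq\Pi_\C(v+\sigma Z),\qquad \ell(c)\coloneqq\norm c^2-2\inner{v,c},
\]
so that $M(\sigma)=\E\norm{U_\sigma}^2$ and $E(\sigma)=\E\,\ell(U_\sigma)$. For a random vector $X$ we write $\Var(X)=\E\norm{X-\E X}^2$.

The map $\Pi_\C$ is $1$-Lipschitz, and $\Pi_\C(y)$ is the only point of $\C$ with
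\begin{equation}\label{eq:opt}
\inner{y-\Pi_\C(y),\,c-\Pi_\C(y)}\le0\qquad\text{for all }c\in\C .
\end{equation}
Equivalently,
\begin{equation}\label{eq:pyth}
\norm{c-\Pi_\C(y)}^2\le\norm{y-c}^2-\norm{y-\Pi_\C(y)}^2\qquad\text{for all }c\in\C .
\end{equation}
We also need an approximate form. If $c^*\in\C$ and $\inner{y-c^*,c-c^*}\le\epsilon$ for all $c\in\C$, then
\begin{equation}\label{eq:cert}
\norm{\Pi_\C(y)-c^*}^2\le\epsilon,\qquad
0\le\norm{y-c^*}^2-\norm{y-\Pi_\C(y)}^2\le2\epsilon .
\end{equation}
For the first bound, add the hypothesis at $c=\Pi_\C(y)$ to \eqref{eq:opt} at $c=c^*$. For the second, expand $\norm{y-\Pi_\C(y)}^2$ about $c^*$.

Taking $y=v+\sigma Z$ and $c=U_s$ in \eqref{eq:pyth} gives
\begin{equation}\label{eq:two}
\norm{U_s-U_\sigma}^2\le\ell(U_s)-\ell(U_\sigma)-2\sigma\inner{Z,U_s-U_\sigma},\qquad s,\sigma\ge0 .
\end{equation}
Adding the same inequality with $s$ and $\sigma$ exchanged shows that $\inner{Z,U_\sigma}$ is nondecreasing in $\sigma$. By \eqref{eq:two}, so is $\ell(U_\sigma)$. Hence $E$ is nondecreasing, and the case $v=0$ shows that $R$ is too. The case $s=0$ of \eqref{eq:two} gives
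\begin{equation}\label{eq:dom}
\norm{U_\sigma}^2\le\ell(U_\sigma)\le2\sigma\inner{Z,U_\sigma}-\norm{U_\sigma}^2\le\sigma^2\norm Z^2 .
\end{equation}
In particular $\norm{U_\sigma}^2\le\sigma\inner{Z,U_\sigma}$, and so
\begin{equation}\label{eq:cmpM}
M(\sigma)\le\sigma\,\E\inner{Z,U_\tau}\le\sigma\sqrt{nM(\tau)}\qquad\text{for }\sigma\le\tau .
\end{equation}
Since $\Pi_\C(\sigma Z)$ maximizes $2\sigma\inner{Z,c}-\norm c^2$ over $\C$, \eqref{eq:dom} also gives
\begin{equation}\label{eq:cmpR}
M(\sigma)\le E(\sigma)\le2\sigma\,\E\inner{Z,\Pi_\C(\sigma Z)}\le2\sigma\sqrt{nR(\sigma)} .
\end{equation}

\section{Main theorem: all risk curves}\label{sec:curves}

Call a pair of functions $(m,e)$ on $[0,\infty)$ \emph{admissible} if
\[
m(\sigma)=a(\sigma)^2+w(\sigma)^2,\qquad e(\sigma)=2\int_0^\sigma t\,da(t),
\]
where $a$ and $w$ are nonnegative and vanish at $0$, the function $a$ is nondecreasing and $1$-Lipschitz, and
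\begin{equation}\label{eq:adm}
\big(a(s)-a(\sigma)\big)^2+\big(w(s)-w(\sigma)\big)^2\le2\int_\sigma^s(t-\sigma)\,da(t)
\qquad\text{for all }s,\sigma\ge0 .
\end{equation}
The integral is oriented, so it is also nonnegative when $s<\sigma$. The pair determines $a(\sigma)=\int_0^\sigma de(t)/(2t)$ and $w=\sqrt{m-a^2}$. Admissibility can therefore be checked directly from $m$ and $e$.

\begin{theorem}[All risk curves]\label{thm:curves}\leavevmode
\begin{enumerate}[(i)]
\item For every closed convex $\C\subseteq\R^n$ and every $\theta^*$, the pair $(M/n,E/n)$ is admissible. Every pointwise limit of admissible pairs is admissible.
\item For every admissible pair $(m,e)$, there are polytopes $\C_n\subseteq\R^n$ and means $\theta_n^*$ whose risks satisfy $M_n(\sigma)/n\to m(\sigma)$ and $E_n(\sigma)/n\to e(\sigma)$ for all $\sigma\ge0$.
\end{enumerate}
\end{theorem}

Thus any inequality between continuous functions of finitely many values of $M/n$ and $E/n$ that holds for all polytopes in all dimensions already follows from admissibility. The case $a(\sigma)=\epsilon\sigma$ is instructive. The right side of \eqref{eq:adm} is then $\epsilon(s-\sigma)^2$, and we obtain the following.

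\begin{corollary}[Constant normalized excess risk]\label{cor:flat}
Let $0<\epsilon<1$ and $e(\sigma)=\epsilon\sigma^2$. Then $(m,e)$ is a pointwise limit of pairs $(M/n,E/n)$ if and only if
\[
m(\sigma)=\epsilon^2\sigma^2+\epsilon(1-\epsilon)\,g(\sigma)^2
\]
for some nonnegative $1$-Lipschitz function $g$ with $g(0)=0$.
\end{corollary}

The two extreme choices of $g$ match the two low noise formulas of \cite{FG}. The choice $g(\sigma)=\sigma$ gives $m=e$, as in \eqref{eq:FG}. The choice $g=0$ gives normalized risks $\epsilon^2$ and $\epsilon$, as for the unit ball with $\norm{\theta^*}=1/\epsilon$ and $n$ large \cite[Proposition 5.1]{FG}.

Now take any $0<\sigma_1<\dots<\sigma_k$ and any $y_1,\dots,y_k\ge0$. For small $\eta>0$ we can choose $g$ with $g(\sigma_j)=\eta\sqrt{y_j}$. Then $m(\sigma_j)/(\epsilon\eta^2)\to y_j$ as $\epsilon\downarrow0$. Up to a common factor, the misspecified risk of a polytope can therefore approximate any finite list of nonnegative values. In particular, both $M(\sigma)$ and $M(\sigma)/\sigma^2$ can have arbitrarily many local maxima.

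\subsection{Proof of Theorem~\ref{thm:curves}}

Inequality \eqref{eq:two} is the interpolation inequality for smooth convex functions, whose sufficiency for deterministic data is due to Taylor, Hendrickx and Glineur \cite{THG}. To realize it with Gaussian risks we rotate a curve about a subspace. Rotationally symmetric sets were used in \cite{PN} to show that least squares can be suboptimal.

\begin{proof}[Proof of Theorem~\ref{thm:curves}]
Write $\Delta f=f(s)-f(\sigma)$. Let $a,w,e$ be nonnegative functions that vanish at $0$. We first note that they meet the conditions in the definition of admissibility if and only if
\begin{equation}\label{eq:star}
(\Delta a)^2+(\Delta w)^2\le\Delta e-2\sigma\Delta a\qquad\text{for all }s,\sigma\ge0 .
\end{equation}
The ``only if'' part is immediate. Conversely, adding \eqref{eq:star} to its version with $s$ and $\sigma$ exchanged gives
\[
(\Delta a)^2+(\Delta w)^2\le(s-\sigma)\Delta a .
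\]
So $a$ is nondecreasing, and the planar curve $(a,w)$ is $1$-Lipschitz. The two versions also give $2\sigma\Delta a\le\Delta e\le2s\Delta a$ for $s>\sigma$. Hence $e(\sigma)=2\int_0^\sigma t\,da(t)$, and \eqref{eq:star} becomes \eqref{eq:adm}. These bounds also show that the family of all admissible pairs is equicontinuous on bounded intervals.

(i) Give random vectors the inner product $n^{-1}\E\inner{\cdot,\cdot}$, in which $Z$ has norm one. Let $a(\sigma)$ be the coefficient of $U_\sigma$ along $Z$, and let $w(\sigma)$ be the norm of $U_\sigma-a(\sigma)Z$. Then $a\ge0$ and $M/n=a^2+w^2$. The triangle inequality gives
\[
(\Delta a)^2+(\Delta w)^2\le n^{-1}\E\norm{U_s-U_\sigma}^2 .
\]
Taking expectations in \eqref{eq:two} now yields \eqref{eq:star} with $e=E/n$. Given a convergent sequence of admissible pairs, pass to a subsequence along which the functions $a$ and $w$ converge, by the Arzel\`a--Ascoli theorem. Then \eqref{eq:star} holds in the limit.

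(ii) Put $b=(e-m)/2$. This is nonnegative by \eqref{eq:star} with $\sigma=0$. Fix a finite set $\Sigma\subset[0,\infty)$ that contains $0$. Let $\mathcal N$ be a finite $(1/n)$-net of the unit sphere of $\R^{n-2}$, and define
\[
c(s,\omega)=\big(\sqrt n\,a(s)\,\omega,\ \sqrt n\,w(s),\ b(s)\big),\qquad
\C_n=\conv\{c(s,\omega):s\in\Sigma,\ \omega\in\mathcal N\},\qquad v=(0,0,-n).
\]
Since $0\in\C_n$ and $b\ge0$, we have $\Pi_{\C_n}(v)=0$.

Fix $\sigma\in\Sigma$ and put $y=v+\sigma Z$. Let $Z'$ consist of the first $n-2$ coordinates of $Z$. Let $\hat\omega\in\mathcal N$ be nearest to $Z'/\norm{Z'}$, and put $c^*=c(\sigma,\hat\omega)$. We have $\norm{Z'/\sqrt n-\hat\omega}\to0$ in probability. Therefore, uniformly over $s\in\Sigma$ and $\omega\in\mathcal N$,
\begin{align*}
\tfrac1n\inner{y-c^*,c(s,\omega)-c^*}
&=(\sigma-a(\sigma))\big(a(s)\inner{\hat\omega,\omega}-a(\sigma)\big)-w(\sigma)\Delta w-\Delta b+o_P(1)\\
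&\le(\sigma-a(\sigma))\Delta a-w(\sigma)\Delta w-\Delta b+o_P(1)\\
&=\tfrac12\big((\Delta a)^2+(\Delta w)^2-\Delta e+2\sigma\Delta a\big)+o_P(1).
\end{align*}
The inequality uses $a(s)\ge0$ and $a(\sigma)\le\sigma$. By \eqref{eq:star}, the last line is at most $o_P(1)$. The left side is affine in the point $c(s,\omega)$, so the bound extends to all of $\C_n$. By \eqref{eq:cert},
\[
\norm{U_\sigma-c^*}^2=o_P(n),\qquad\norm{y-U_\sigma}^2=\norm{y-c^*}^2+o_P(n).
\]
The first relation gives $\norm{U_\sigma}^2/n\to m(\sigma)$ in probability. Since $\ell(c)=\norm{y-c}^2-\norm y^2+2\sigma\inner{Z,c}$, the two relations together give
\[
\ell(U_\sigma)/n=\ell(c^*)/n+o_P(1)=m(\sigma)+2b(\sigma)+o_P(1)=e(\sigma)+o_P(1).
\]
Both losses, divided by $n$, are uniformly integrable by \eqref{eq:dom}. So the risks converge at every $\sigma\in\Sigma$.

Finally, let $\Sigma$ increase to the nonnegative rationals slowly enough with $n$. This gives convergence at all rational $\sigma$, and equicontinuity extends it to all $\sigma\ge0$.
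\end{proof}

\section{Sharp bounds on the descent of the risk}\label{sec:descent}

\subsection{General convex sets}

Corollary~\ref{cor:flat} shows that $M(\sigma)/M(\tau)$ has no dimension-free bound. The next theorem, proved in Appendix~\ref{app:dimension}, gives its exact growth. We exclude singletons, which are the only sets with $M(\tau)=0$.

\begin{theorem}[Largest descent in dimension $n$]\label{thm:dimension}
Fix $0<\sigma<\tau$. As $n\to\infty$,
\[
\sup_{\C,\theta^*}\frac{M(\sigma)}{M(\tau)}=(1+o(1))\,\frac{\tau-\sigma}{\tau+\sigma}\cdot\frac n{2\log n},
\]
where the supremum is over $\theta^*\in\R^n$ and closed convex $\C\subseteq\R^n$ with more than one point. The same holds when $\C$ is required to be a polytope.
\end{theorem}

For example, doubling the sample size can multiply the risk by $(3-2\sqrt2+o(1))\,n/(2\log n)$, and by no more. By \eqref{eq:cmpM}, a ratio of order $n/\log n$ forces $M(\sigma)=O(\sigma^2\log n)$. Larger risks are treated in Section~\ref{sec:examples}.

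\subsection{Nonnegative least squares and the LASSO}

We say that $\C$ has \emph{$p$ generators} if it is either $\cone\{x_1,\dots,x_p\}$ or
\begin{equation}\label{eq:gen}
\conv\{x_1,\dots,x_j\}+\cone\{x_{j+1},\dots,x_p\}\qquad\text{for some }1\le j\le p .
\end{equation}
For a design matrix with $p$ columns, the constraint set of nonnegative least squares has $p$ generators. That of the constrained LASSO has $2p$.

\begin{theorem}[Largest descent with $p$ generators]\label{thm:generators}
Let $1\le r\le p$ and $0<\sigma\le\tau$. For every $\C$ with $p$ generators and every $\theta^*$, the following two statements hold.
\begin{enumerate}[(i)]
\item If $M(\tau)\le r\tau^2$, then $M(\sigma)\le48\,\sigma\tau\,r\log(ep/r)$.
\item If $R(\sigma)\le r\sigma^2$, then $M(\sigma)\le E(\sigma)\le96\,\sigma^2r\log(ep/r)$.
\end{enumerate}
Conversely, if $\sigma<\tau$, there are a cone with at most $p$ generators and a mean $\theta^*$ for which
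\begin{equation}\label{eq:lower}
M(\tau)\le c_1r\tau^2,\qquad R(\sigma)\le c_1r\sigma^2,\qquad M(\sigma)\ge c_2\,\sigma^2r\log(ep/r).
\end{equation}
Here $c_1,c_2>0$ depend only on $\tau/\sigma$.
\end{theorem}

The converse is proved in Section~\ref{sec:examples}. Variance is at most the mean squared distance to any fixed point. Hence (i) and (ii) follow from \eqref{eq:cmpM}, \eqref{eq:cmpR} and the next result, applied with $\mu=\theta^*$ at noise level $\tau$ and with $\mu=\theta_0$ at noise level $\sigma$.

\begin{proposition}[Degrees of freedom and variance]\label{prop:df}
Let $\C$ have $p$ generators, let $\mu\in\R^n$ and $\sigma>0$, and put $\hat\theta=\Pi_\C(\mu+\sigma Z)$. If $\Var(\hat\theta)\le r\sigma^2$ with $1\le r\le p$, then
\[
\df\coloneqq\sigma^{-1}\E\inner{Z,\hat\theta}\le48\,r\log(ep/r).
\]
\end{proposition}

A bound in terms of the excess risk would not suffice for (i), because $E$ can be much larger than $M$. We use three lemmas, proved in Appendix~\ref{app:lemmas}. The first says that a Gaussian vector confined to a simplicial cone has variance at least a constant times an effective dimension. For a matrix $W$, define
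\[
d(W)\coloneqq\tr\big(W^\top W(I+W^\top W)^{-1}\big).
\]

\begin{lemma}[Key lemma]\label{lem:var}
Let $A\in\R^{n\times k}$ have rank $k$, and let $\mu\in\R^n$. Let $\lambda$ have density proportional to $\exp(-\norm{A\lambda-\mu}^2/2)$ on $(0,\infty)^k$, and put $\Lambda=\diag(\lambda)$. Then $\E\,d(A\Lambda)\le4\Var(A\lambda)$.
\end{lemma}

The second lemma replaces a sum of $k$ vectors by a random combination of $d(W)$ of them on average. It is a version of Maurey's empirical method \cite{Pis}, and it follows quickly from an identity of Mutn\'y, Derezi\'nski and Krause \cite{MDK}.

\begin{lemma}[Sparsification]\label{lem:sparse}
Let $W\in\R^{n\times k}$ have rank $k$. There are a random set $T$ of columns and a random vector $\tilde\theta$ in their span such that
\[
\E|T|=d(W),\qquad\E\tilde\theta=W\one,\qquad\Var(\tilde\theta)=k .
\]
\end{lemma}

The third lemma lets us pass between polyhedra and cones.

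\begin{lemma}[Lifting]\label{lem:lift}
Let $\C\ni0$ have the form \eqref{eq:gen}. For $H>0$, let $\K_H\subseteq\R^{n+1}$ be the cone generated by $(x_i,H)$ for $i\le j$ and $(x_i,0)$ for $i>j$. For all $(y,s)\in\R^n\times\R$, the vector $\Pi_{\K_H}(y,H+s)-(0,H)$ has norm at most $\norm{(y,s)}$, and it tends to $(\Pi_\C(y),s)$ as $H\to\infty$. If $\Pi_\C(v)=0$, then $\Pi_{\K_H}(v,H)=(0,H)$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:df}]
Scale so that $\sigma=1$, and write $Y=\mu+Z$ and $\nu=\Var(\hat\theta)$. We first treat $\C=\cone\{x_1,\dots,x_p\}$, without translating it, and obtain the constant $16$.

\emph{Step 1: the law of $\hat\theta$ on a cell.}
Each face $F$ of $\C$ is generated by the $x_i$ that it contains. Triangulate $F$ using these vectors \cite[Section 2.5]{DRS}. Up to a null subset of its span, $F$ is then a disjoint union of cells $\{X_S\lambda:\lambda\in(0,\infty)^S\}$, where the columns $(x_i)_{i\in S}$ of $X_S$ form a basis of that span. If $\{0\}$ is a face, it is a cell with $S=\varnothing$.

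The point $\hat\theta$ lies in the relative interior of $F$ exactly when two conditions hold. The component of $Y$ in the span of $F$ must lie in that relative interior, and the orthogonal component must lie in the normal cone of $F$. In that case $\hat\theta$ equals the first component. The two components are independent. So $\hat\theta$ almost surely lies in a unique cell, whose index set we now call $S$. Given $S$, we have $\hat\theta=X_S\lambda$, with $\lambda$ distributed as in Lemma~\ref{lem:var} for $A=X_S$.

The same description shows that the divergence of $\Pi_\C$ at $Y$ is almost surely $|S|$. Stein's identity therefore gives $\df=\E|S|$, as in \cite{MW}.

\emph{Step 2: a sparse substitute for $\hat\theta$.}
Given $Y$, draw $T\subseteq S$ and $\tilde\theta$ from Lemma~\ref{lem:sparse} with $W=X_S\Lambda$, so that $W\one=\hat\theta$. If $S=\varnothing$, take $T=\varnothing$ and $\tilde\theta=0$. Lemma~\ref{lem:var} and the law of total variance give
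\[
\E|T|=\E\,d(X_S\Lambda)\le4\,\E\Var(\hat\theta\mid S)\le4r,\qquad
\Var(\tilde\theta)=\nu+\E|S|=\nu+\df .
\]
Let $L_T$ be the span of $\E\hat\theta$ and $(x_i)_{i\in T}$, and put $Q=\E\norm{\Pi_{L_T}(Z)}^2$. We have $\E[\tilde\theta\mid Y]=\hat\theta$ and $\tilde\theta-\E\hat\theta\in L_T$. Hence
\[
\df=\E\inner{Z,\tilde\theta-\E\hat\theta}\le\sqrt{Q\,(\nu+\df)},
\]
which implies $\df\le Q+\nu$.

\emph{Step 3: bounding $Q$.}
For a fixed set $I$ we have $\E\exp(\norm{\Pi_{L_I}(Z)}^2/4)\le2^{(|I|+1)/2}$. Put $u=r/(\sqrt2\,p)<1$. By Jensen's inequality,
\[
\exp\Big(\frac Q4+\E|T|\log u\Big)
\le\sum_{I\subseteq\{1,\dots,p\}}u^{|I|}\,2^{(|I|+1)/2}=\sqrt2\,(1+r/p)^p\le\sqrt2\,e^r .
\]
Thus $Q\le16r\log(\sqrt2\,p/r)+4r+2\log2\le16r\log(p/r)+11r$. It follows that $\df\le16r\log(ep/r)$.

Now let $\C$ have the form \eqref{eq:gen}, translated to contain $0$. If $3r>p$, then $\df\le\dim\C\le p<3r$. Otherwise, consider the cone $\K_H$ with mean $(\mu,H)$. By Lemma~\ref{lem:lift} and dominated convergence, its variance tends to $\nu+1<3r$ and its degrees of freedom tend to $\df+1$. The bound for cones, with $3r$ in place of $r$, completes the proof.
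\end{proof}

\section{Examples}\label{sec:examples}

In this section we scale so that $\sigma=1<\tau$, and constants may depend on $\tau$. Given a polytope $D\subseteq\R^J$ and a number $x>0$, put $K=4\tau/(\tau-1)$ and define
\begin{equation}\label{eq:example}
\C=\conv\Big(\{0\}\ \cup\ \big(\{x\}\times2D\times\{0\}\big)\ \cup\ \big(\{0\}\times KD\times\{1\}\big)\Big),\qquad v=(0,0,-Kx^2).
\end{equation}
Then $\Pi_\C(v)=0$. The second piece is far from the target. The third piece contains fits that are close to the target and correlate better with the noise, but $v$ penalizes it. At noise level $1$ the penalty pushes the fit to the second piece. With more noise, or without the penalty, the fit lies in the third.

For $\rho>0$ and $Z'\sim N(0,I_J)$, let
\[
\zeta_\rho=\Pi_{\rho D}(Z'),\qquad h_\rho=\max_{c\in D}\inner{Z'-\zeta_\rho,c}.
\]
By \eqref{eq:opt}, this maximum is attained at $c=\zeta_\rho/\rho$.

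\begin{lemma}\label{lem:example}
Consider a sequence of pairs $(D,x)$ with $x\to\infty$ and $\max_{c\in D}\norm c\le x$. Suppose that, for all fixed $\rho,\epsilon>0$,
\begin{equation}\label{eq:hyp}
\E\norm{\zeta_\rho}^2=O(1),\qquad\P\big(|h_\rho/x^2-1|>\epsilon\big)=O(x^{-2}).
\end{equation}
Then the problem \eqref{eq:example} has $M(1)\ge(1-o(1))x^2$, $M(\tau)=O(1)$ and $R(1)=O(1)$.
\end{lemma}

\begin{proof}
Write $Z=(Z_0,Z',Z_{J+1})$. By \eqref{eq:opt}, a point $c^*\in\C$ equals $\Pi_\C(y)$ if it maximizes $\inner{y-c^*,\cdot}$ over the three pieces.

For $y=v+Z$, try $c^*=(x,\zeta_2,0)$. The maxima over the three pieces are
\[
0,\qquad x(Z_0-x)+2h_2,\qquad Kh_2+Z_{J+1}-Kx^2,
\]
and the second is attained at $c^*$. After division by $x^2$, they tend in probability to $0$, $1$ and $0$. So $\Pi_\C(y)=c^*$ with probability tending to one, and $\norm{c^*}\ge x$.

Next let $y=tv+sZ$, where $(t,s)$ is $(1,\tau)$ or $(0,1)$. Try $c^*=(0,s\zeta_{K/s},1)$. The three maxima are
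\[
0,\qquad sxZ_0+2sh_{K/s},\qquad Ksh_{K/s}+sZ_{J+1}-tKx^2-1,
\]
and the third is attained at $c^*$. Divide them by $sx^2$. Outside an event of probability $O(x^{-2})$, the results are within $1/2$ of $0$, $2$ and $K(1-t/s)\ge4$, so that $\Pi_\C(y)=c^*$. All points of $\C$ have norm $O(x)$. Therefore $\E\norm{\Pi_\C(y)}^2\le\E\norm{c^*}^2+O(1)=O(1)$.
\end{proof}

\subsection{Few generators}

\begin{proof}[Proof of \eqref{eq:lower}]
Take $x=\sqrt{2\log J}$ and $D=\{c\in\R_+^J:\sum_ic_i=x\}$. Then $\zeta_\rho$ has coordinates $(Z_i-\hat s)_+$, where $\hat s$ solves $\sum_i(Z_i-\hat s)_+=\rho x$. Moreover $h_\rho=x\hat s$.

Let $\psi_j(s)=\E(Z_1-s)_+^j$, and define $s_0$ by $J\psi_1(s_0)=2\rho x$. Since $\log\psi_1(s)\sim-s^2/2$ as $s\to\infty$, we have $s_0/x\to1$. Gaussian integration by parts gives
\[
s_0\psi_2(s_0)\le\E\big[Z_1(Z_1-s_0)_+^2\big]=2\psi_1(s_0),
\]
so $J\psi_2(s_0)=O(1)$. By Chebyshev's inequality,
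\[
\P(\hat s<s_0)\le\P\Big(\sum_i(Z_i-s_0)_+\le\rho x\Big)\le\frac{J\psi_2(s_0)}{\rho^2x^2}=O(x^{-2}).
\]
Also $\P(\hat s>(1+\epsilon)x)\le\P(\max_iZ_i>(1+\epsilon)x)\le J^{-2\epsilon}$. Finally,
\[
\E\norm{\zeta_\rho}^2\le J\psi_2(s_0)+\rho^2x^2\,\P(\hat s<s_0)=O(1).
\]
This verifies \eqref{eq:hyp}.

The polytope \eqref{eq:example} is the convex hull of $2J+1$ points. Lemma~\ref{lem:lift} turns it into a cone with $2J+1$ generators. As $H\to\infty$, this adds $s^2+o(1)$ to $M(s)$ and to $R(s)$. So for every integer $q\ge1$ there are a cone with at most $q$ generators and a mean such that
\[
M(\tau)\le c_1,\qquad R(1)\le c_1,\qquad M(1)\ge4c_2\log(eq).
\]
For large $q$ this follows from Lemma~\ref{lem:example}. For the finitely many remaining $q$, use the half-line with $\theta^*=0$ and adjust the constants.

Now take the product of $k=\lfloor r\rfloor$ copies, with $q=\lfloor p/k\rfloor$. Risks and numbers of generators add over the factors. Since $k\ge r/2$ and $2\log(eq)\ge\log(ep/r)$, we obtain \eqref{eq:lower}.
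\end{proof}

\subsection{Few facets}

\begin{proposition}[Polynomial descent with few facets]\label{prop:facets}
Fix $0<\sigma<\tau$. For all large $n$, there are a polytope in $\R^n$ with fewer than $2n$ facets and a mean at distance $O(\sigma\sqrt n)$ from it such that
\[
M(\tau)=O(\tau^2),\qquad R(\sigma)=O(\sigma^2),\qquad M(\sigma)\ge\tfrac12\sigma^2\sqrt n .
\]
The implied constants depend only on $\tau/\sigma$.
\end{proposition}

By \eqref{eq:cmpM} and \eqref{eq:cmpR}, either of the first two bounds forces $M(\sigma)=O(\sigma^2\sqrt n)$ for every closed convex set. So the order is the largest possible.

\begin{proof}
Take $J=n-2$, $D=J^{-1/2}[-1,1]^J$ and $x^2=\sqrt{2J/\pi}$. Then $\norm{\zeta_\rho}\le\rho$, and
\[
h_\rho=J^{-1/2}\sum_i\big(|Z_i|-\rho J^{-1/2}\big)_+ .
\]
This is within $\rho$ of $J^{-1/2}\sum_i|Z_i|$, which has mean $x^2$ and variance at most one. So \eqref{eq:hyp} holds and Lemma~\ref{lem:example} applies. The set \eqref{eq:example} consists of the points $(u,c,t)$ with
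\[
u\ge0,\qquad t\ge0,\qquad u/x+t\le1,\qquad|c_i|\le J^{-1/2}(2u/x+Kt)\quad\text{for all }i .
\]
These are $2n-1$ linear inequalities. The distance from the mean to the set is $Kx^2=O(\sqrt n)$.
\end{proof}

\section{Further discussion}

Theorem~\ref{thm:curves} suggests why the maximum of the normalized risk was hard to locate in \cite[Section 5.3]{FG}. Even for polytopes, and even when the normalized excess risk is asymptotically constant, $M(\sigma)/\sigma^2$ can have local maxima near any prescribed finite set of noise levels.

Our results leave some questions open. Theorem~\ref{thm:curves} describes the risks only up to errors $o(n)$. The constructions for Theorems~\ref{thm:curves} and~\ref{thm:dimension} place $\theta^*$ far from $\C$, and we have not found the sharp statements under a given bound on that distance. The constants in Theorem~\ref{thm:generators} are not optimized. Finally, our examples are built for the purpose, and they do not decide whether $M$ is monotone for particular sets such as the cone of isotonic regression.

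\appendix

\section{Proof of Theorem~\ref{thm:dimension}}\label{app:dimension}

Scale so that $\sigma=1$. Put $\gamma=1/\tau\in(0,1)$ and $\kappa=\sqrt{1-\gamma^2}$. The claimed asymptotic value is $(1-\gamma)^2n/(2\kappa^2\log n)$.

\subsection{Upper bound}

Write $U=\Pi_\C(v+Z)$, $V(z)=\Pi_\C(v+\tau z)$, $M_1=M(1)$ and $M_\tau=M(\tau)$. All $o(\cdot)$ terms below are uniform in $\C$ and $v$. We may assume that $M_1/M_\tau\ge n/(\log n)^{3/2}$. Then \eqref{eq:cmpM} gives $M_1\le(\log n)^{3/2}$.

Define
\[
G(z)=\max_{c\in\C}\Big\{\inner{z+\gamma v,c}-\frac\gamma2\norm c^2\Big\}.
\]
The maximizer is $V(z)$. Hence $\nabla G=V$ and $0\le G(z)\le\inner{z,V(z)}$. In particular $\E G(Z)\le\sqrt{nM_\tau}$. The Gaussian Poincar\'e inequality, applied to $G$ and to $\norm U^2$, gives
\begin{equation}\label{eq:moments}
\Var G(Z)\le M_\tau,\qquad\E G(Z)^2\le(n+1)M_\tau,\qquad\E\norm U^4\le M_1(M_1+4).
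\end{equation}

Let $\xi$ be an independent copy of $Z$, and put $\tilde Z=\gamma Z+\kappa\xi\sim N(0,I_n)$. Abbreviate $V=V(Z)$ and $\tilde V=V(\tilde Z)$. Let $g=\inner{\xi,U}/\norm U$, with $g=\xi_1$ when $U=0$. Then $g$ is standard normal and independent of $Z$. Inequality \eqref{eq:pyth} with $y=v+\tau\tilde Z$ and $c=U$ gives
\[
G(\tilde Z)\ge\inner{\tilde Z+\gamma v,U}-\gamma\inner{U,\tilde V}
\ge\kappa g\norm U+\gamma\inner{Z+v,U}-\norm U\norm{\tilde V}.
\]
We bound the middle term in two ways, using \eqref{eq:opt} at $y=v+Z$. The choice $c=0$ shows that it is nonnegative. The choice $c=V$ gives
\[
\gamma\inner{Z+v,U}\ge\gamma\inner{Z+v,V}-\frac\gamma2\norm V^2=G(Z)-(1-\gamma)\inner{Z,V}.
\]
Therefore
\begin{align}
\kappa g\norm U&\le G(\tilde Z)+\norm U\norm{\tilde V},\label{eq:crude}\\
\kappa g\norm U&\le(1-\gamma)\norm Z\norm V+G(\tilde Z)-G(Z)+\norm U\norm{\tilde V}.\label{eq:fine}
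\end{align}

\emph{Step 1: large noise vectors contribute little.}
Fix $\epsilon>0$ and let $\Omega=\{\norm Z>(1+\epsilon)\sqrt n\}$, so that $\P(\Omega)\le e^{-\epsilon^2n/2}$. The risk $M_1$ may be far smaller than this probability, so we need a relative bound. Nelson's hypercontractive inequality \cite{Nel} states that $\E[f(Z)h(\tilde Z)]\le\norm f_{1+\gamma^2}\norm h_2$, with norms taken under the standard Gaussian measure. Combined with H\"older's inequality, it gives
\[
\E[f(Z)\one_\Omega\,h(\tilde Z)]\le\P(\Omega)^\eta\,\norm f_2\norm h_2,\qquad\eta=\frac1{1+\gamma^2}-\frac12>0 .
\]
Multiply \eqref{eq:crude} by $\norm U\one_\Omega\one_{\{g>0\}}$ and take expectations. By \eqref{eq:moments},
\[
\frac{\kappa}{\sqrt{2\pi}}\,\E\big[\norm U^2\one_\Omega\big]
\le\P(\Omega)^\eta\sqrt{M_1M_\tau}\,\big(\sqrt{n+1}+\sqrt{M_1+4}\big)=o(M_1).
\]

\emph{Step 2: conditioning on a large value of $g$.}
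Let $q=(\log n)^2/n$, and define $t$ by $\P(g>t)=q$. Then $t\sim\sqrt{2\log n}$. Multiply \eqref{eq:fine} by $q^{-1}\norm U\one_{\Omega^c}\one_{\{g>t\}}$ and take expectations. Using the independence of $g$ and $Z$, the Cauchy--Schwarz inequality and \eqref{eq:moments}, we get
\[
\kappa t\,\E\big[\norm U^2\one_{\Omega^c}\big]
\le\sqrt{M_1M_\tau}\,\Big((1-\gamma)(1+\epsilon)\sqrt n+\frac{2+\sqrt{M_1+4}}{\sqrt q}\Big).
\]
The last fraction is $o(\sqrt n)$ because $M_1\le(\log n)^{3/2}$. By Step 1, the left side is $(1-o(1))\kappa tM_1$. Hence
\[
\frac{M_1}{M_\tau}\le(1+o(1))(1+\epsilon)^2\,\frac{(1-\gamma)^2n}{2\kappa^2\log n}.
\]
Since $\epsilon$ was arbitrary, the upper bound follows.

\subsection{Lower bound}

\emph{Step 1: reduction to a finite selection problem.}
Let $\mathcal F\subset\R^{n-1}$ be a finite set that contains $0$ and at least one other point. Let $\beta:\mathcal F\to[0,\infty)$ satisfy $\beta(0)=0$. For $Z'\sim N(0,I_{n-1})$ and $s>0$, let $c_s$ be the almost surely unique maximizer over $\mathcal F$ of the score $\inner{Z',c}-s\beta(c)$. We claim that the supremum over polytopes is at least $\E\norm{c_1}^2/\E\norm{c_\gamma}^2$.

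Let $P_H=\conv\{(c,\beta(c)/H):c\in\mathcal F\}$, and take $\C=\eta P_H$ and $v=(0,-H)$, where now $\eta,H>0$ are free parameters. Then $\Pi_\C(v)=0$. The point $\Pi_\C(y)/\eta$ maximizes $\inner{y,c}-\eta\norm c^2/2$ over $P_H$. As $\eta\downarrow0$, it therefore tends to the maximizer of $\inner{y,\cdot}$ whenever that is unique; this is the limit used in \cite[Theorem 2.3]{AG}. For $y=v+Z/s$ with $Z=(Z',Z_n)$, this maximizer tends almost surely to $(c_s,0)$ as $H\to\infty$. Bounded convergence, with $s=1$ and $s=\gamma$, proves the claim.

\emph{Step 2: the points and their penalties.}
We use polynomially many long vectors whose largest score is nearly deterministic, in the spirit of Nazarov's polytope \cite{Naz}. Fix $0<\epsilon<1-\gamma$, and put
\[
\alpha=\frac{\gamma^2}{\kappa^2},\qquad x=(1-\epsilon)\sqrt{2\alpha\log n},\qquad
L=\frac{(1-\gamma-\epsilon)\sqrt n}{\sqrt{2(1+\alpha)\log n}-\gamma x}.
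\]
Fix an integer $k>\alpha$ and let $J=\lfloor n^{\alpha/k}\rfloor$. For large $n$ we can choose $k$ disjoint blocks of $J$ coordinates. Let $\mathcal U$ be the set of unit vectors that have one entry $k^{-1/2}$ in each block. Then $|\mathcal U|=J^k\le n^\alpha$. Maximizing within each block shows that
\[
S\coloneqq\max_{u\in\mathcal U}\inner{Z',u}=(1+o_P(1))\sqrt{2\alpha\log n}.
\]
Let $\mathcal F$ consist of the origin, the points of a finite $(1/n)$-net of the unit sphere, and the long vectors $Lu$ for $u\in\mathcal U$. Give the net points the penalty $\beta=\sqrt n$, and give the long vectors the penalty $\beta=Lx$.

\emph{Step 3: the two risks.}
When $s=1$, the best long vector has score $L(S-x)$. With probability tending to one, this exceeds a positive constant times $\sqrt n$. Every net point has score at most $\norm{Z'}-\sqrt n=O_P(1)$. Hence $\E\norm{c_1}^2\ge(1-o(1))L^2$.

When $s=\gamma$, some net point has score at least $(1-1/n)\norm{Z'}-\gamma\sqrt n$. Except with exponentially small probability, this is at least $(1-\gamma-\epsilon)\sqrt n$. By the choice of $L$, a long vector reaches that score only if $S\ge\sqrt{2(1+\alpha)\log n}$. A union bound shows that this event has probability at most $1/n$. Since $L^2=O(n/\log n)$, we get $\E\norm{c_\gamma}^2\le1+o(1)$.

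The supremum is therefore at least $(1-o(1))L^2$. Using $\sqrt{1+\alpha}=1/\kappa$ and $\sqrt\alpha=\gamma/\kappa$, we find
\[
L^2=\frac{\kappa^2(1-\gamma-\epsilon)^2}{(\kappa^2+\epsilon\gamma^2)^2}\cdot\frac n{2\log n}.
\]
Letting $\epsilon\downarrow0$ completes the proof. \qed

\section{Proofs of lemmas in Section~\ref{sec:descent}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
We use a Cram\'er--Rao argument along a vector field that is tangent to the boundary of the orthant. The field comes from the Hessian of the logarithmic barrier, and the bound on its Jacobian is of the kind called strong self-concordance in \cite{LLV}. Put
\[
\phi(\lambda)=\tfrac12\norm{A\lambda-\mu}^2,\qquad P=(I+\Lambda A^\top A\Lambda)^{-1},\qquad H=\Lambda^{-2}+A^\top A,
\]
so that $H^{-1}=\Lambda P\Lambda$. Fix $\xi\in\R^k$ and let $h(\lambda)=\Lambda P\Lambda\xi$. This field is smooth on all of $\R^k$, and it and its derivatives grow at most polynomially. Moreover, $h_j=0$ on $\{\lambda_j=0\}$.

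Let $\Psi=\inner{h,\nabla\phi}-\dv h$. Integration by parts produces no boundary terms, so $\E[f\Psi]=\E\inner{h,\nabla f}$ whenever $f$ is smooth and $f,\nabla f$ grow polynomially. Taking $f=1$, $f=\inner{\xi,\lambda}$ and $f=\Psi$, we obtain
\begin{gather*}
\E\Psi=0,\qquad\E[\inner{\xi,\lambda}\Psi]=\E\inner{\xi,H^{-1}\xi}\eqqcolon\mathcal I,\\
\E\Psi^2=\E\big[\norm{Ah}^2+\inner{(Dh)h,\nabla\phi}-\inner{h,\nabla\dv h}\big],
\end{gather*}
where $Dh$ is the Jacobian of $h$.

The $j$th coordinate of the field $(Dh)h$ is $\sum_ih_i\,\partial_ih_j$. It also vanishes on $\{\lambda_j=0\}$, because there $h_j=0$ and $\partial_ih_j=0$ for $i\ne j$. The divergence of this field is $\tr((Dh)^2)+\inner{h,\nabla\dv h}$. A second integration by parts therefore gives
\[
\E\Psi^2=\E\big[\norm{Ah}^2+\tr((Dh)^2)\big].
\]
Let $\Gamma=\diag(h_j/\lambda_j)$. Differentiating $Hh=\xi$ gives $Dh=2H^{-1}\Lambda^{-2}\Gamma=2\Lambda P\Gamma\Lambda^{-1}$. Since $0\preceq P\preceq I$,
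\[
\tr((Dh)^2)=4\norm{P^{1/2}\Gamma P^{1/2}}_F^2\le4\norm\Gamma_F^2=4\inner{h,\Lambda^{-2}h}.
\]
Hence $\E\Psi^2\le4\,\E\inner{h,Hh}=4\mathcal I$. The Cauchy--Schwarz inequality now gives $\mathcal I^2\le4\mathcal I\Var(\inner{\xi,\lambda})$, that is,
\[
\E\inner{\xi,H^{-1}\xi}\le4\Var(\inner{\xi,\lambda}).
\]
Sum this over the rows $\xi$ of $A$, and use $\tr(AH^{-1}A^\top)=d(A\Lambda)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
The matrix $B=W^\top W$ is positive definite. Draw $T\subseteq\{1,\dots,k\}$ with probability $\det(B_{TT})/\det(I+B)$, where the empty determinant is one. Let $B_T^+$ be the $k\times k$ matrix that equals $(B_{TT})^{-1}$ on $T\times T$ and is zero elsewhere. By \cite[Lemma 2 and Theorem 1]{MDK},
\[
\E|T|=\tr\big(B(I+B)^{-1}\big),\qquad\E B_T^+=(I+B)^{-1}.
\]
Put $\tilde\theta=WB_T^+(I+B)\one$. This vector lies in the span of the columns indexed by $T$, and its mean is $W\one$. Since $B_T^+BB_T^+=B_T^+$,
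\[
\E\norm{\tilde\theta}^2=\one^\top(I+B)\,\E[B_T^+]\,(I+B)\one=\one^\top(I+B)\one=k+\norm{W\one}^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
The vector in question is the projection of $(y,s)$ onto $\K_H-(0,H)$. This set contains the origin, which gives the norm bound. Its slice at height $t>-H$ is $(1+t/H)\C$. Hence every limit point of the projections lies in $\C\times\R$. Each $(c,t)\in\C\times\R$ is the limit of the feasible points $((1+t/H)c,t)$, so \eqref{eq:opt} passes to the limit. Every limit point is therefore $\Pi_{\C\times\R}(y,s)=(\Pi_\C(y),s)$.

If $\Pi_\C(v)=0$, then $\inner{v,x_i}\le0$ for all $i$. So $(v,0)$ has nonpositive inner product with every point of $\K_H$, and it is orthogonal to $(0,H)\in\K_H$. The last claim follows from \eqref{eq:opt}.
\end{proof}

\end{document}
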